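# Sharp Thresholds for Efficient Approximate Recovery from Noisy Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents holds a hidden bit, which equals one with probability $p$. A query reads a multiset of agents, passes every read through a binary channel, and reports the sum. Hahn-Klimroth, Kaaser and Rau showed that, as $p\to0$, approximate recovery of the bits takes $O(n\ln(1/p))$ queries if false positive reads occur, and $O(np\ln(1/p))$ queries otherwise.

We determine the optimal number of queries, including the leading constant. In their model, with the same pool sizes, the optimum is smaller than their bound by an unbounded factor. This factor is polynomial in $n$ if false positives occur and $p$ is polynomially small. For every noisy channel we also determine the optimum when no query may read an agent twice. All thresholds are attained in polynomial time. Below them, every non-adaptive design and every decoder fails with high probability.

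## 1 Introduction

We study the pooled data problem with noisy reads. There are $n$ agents, and each is *positive* independently with probability $p$. The set $\sigma$ of positive agents is the ground truth, and $k=np$ is its expected size. Reading a positive agent returns one with probability $r$, and reading a negative agent returns one with probability $q<r$. A query performs many reads and reveals only their sum. We must choose all queries in advance and then estimate $\sigma$ with at most $2\varepsilon|\sigma|$ mistakes.

### 1.1 Background

The noise in this model depends on the design, because a large pool collects more noise than a small one. This makes it unclear which pools are best.

Two conventions are in use. In [1, 2] the design is a multigraph with pools of a given size $\Gamma$, and repeated reads of an agent are independent. In [3] a query reads each agent at most once. We treat both conventions.

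### 1.2 Related Work

The noise model is due to Hahn-Klimroth and Kaaser [2]. For $k=n^\theta$ they obtain exact recovery from $O(n\ln n)$ queries if $q>0$, and from $O(k\ln n)$ queries on the Z-channel $q=0$. The closest work is by Hahn-Klimroth, Kaaser and Rau [1], who analyze a thresholding algorithm on a random doubly regular multigraph. For fixed $\varepsilon$, fixed failure probability and $p\to0$, their main theorem gives approximate recovery from
$$m_{\rm HKR}=(2+o(1))\,\frac{q+p(r-q)}{(r-q)^2}\;n\ln(1/p)$$
queries. They give no lower bound.

More recently, Li, Sangwan, Li and Mazumdar [3] studied exact recovery on the Z-channel without repeated reads. They prove upper and lower bounds of order $k\ln(n/k)$. The constants do not match, and the lower bound assumes dense pools.

Without noise or repeated reads, efficient exact recovery from $O(k)$ queries is known for $k=n^\theta$ [4]. Message passing for constant $p$ is analyzed in [5]. For Boolean group testing, approximate recovery at capacity is achieved efficiently in [6]. Noise that depends on the size of the query is studied for a single target in [7].

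Our proofs use several existing ideas.

- Likelihood scores for single agents come from separate decoding [8].
- Decoding layers of unequal density in turn follows sparse superposition codes [9]. Lemma 3.5 is an area identity in the spirit of [14].
- Power sums, that is, BCH syndromes, are used for pooled data in [10]. Encoding bits through positional multiplicities is noted in [4].
- Rare strong pulses are familiar from optical channels [11].
- The COMP rule and the device of leaving some agents untested are standard in group testing [12].
- Lemma 3.2 is a variant of the change-of-measure bound of [13].

### 1.3 Our contribution

We prove matching upper and lower bounds over all non-adaptive designs. The table lists the optimal number of queries, omitting a common factor $1-2\varepsilon+o(1)$. The constants $C_S$ and $C_Z$, and the constant hidden in $\Theta$, are given in Section 2.2.

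| Channel | Bound of [1] | Optimum, pools of size $\le\Gamma$ | Optimum, no repeated reads |
|---|---|---|---|
| $q>0$, $p\sqrt\Gamma\le n^{-\Omega(1)}$ | $\frac{2q}{(r-q)^2}n\ln\frac1p$ | $\Theta\big(n\sqrt{\ln n/\Gamma}\big)$ | $n\ln\frac1p\,/\,C_S$ |
| $q>0$, $p\sqrt\Gamma\ge n^{\Omega(1)}$ | $\frac{2q}{(r-q)^2}n\ln\frac1p$ | $k\ln\frac1p\,/\ln(p\sqrt\Gamma)$ | $n\ln\frac1p\,/\,C_S$ |
| $q=0$, $r<1$, $p\Gamma\ge n^{\Omega(1)}$ | $\frac2rk\ln\frac1p$ | $2k\ln\frac1p\,/\ln(p\Gamma)$ | $k\ln\frac1p\,/\,C_Z$ |

For example, if $q>0$, $k=n^{1/4}$ and $\Gamma=n^{0.9}$, the number of queries drops from order $n\ln n$ to order $n^{0.55}\sqrt{\ln n}$.

*Outline.* Section 2 contains the model, the decoder and the two theorems. Section 3 contains the proofs. Section 4 compares the results with [1] and lists the cases left open.

## 2 Model and Contribution

Fix $0\le q<r\le1$ and $\varepsilon\in(0,1/2)$, and put $d=r-q$. In the notation of [1], $q=S(0,1)$ and $r=S(1,1)$. We assume $p\to0$ and $k/\ln n\to\infty$, and we write $\beta=\ln(1/p)$. The parameters $p,q,r$ are known, but $|\sigma|$ is not. "W.h.p." means with probability $1-o(1)$.

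A *design* with $m$ queries is a matrix of non-negative integers $w_{ai}$, chosen independently of $\sigma$. Query $a$ reads agent $i$ exactly $w_{ai}$ times. Put
$$\Gamma_a=\sum_i w_{ai},\qquad X_a=\sum_{i\in\sigma}w_{ai}.$$
Given $\sigma$, the results are independent, and
$$Y_a\sim \mathrm{Bin}(X_a,r)+\mathrm{Bin}(\Gamma_a-X_a,q).$$
Sums of distributions always have independent summands. The design is *$\Gamma$-bounded* if all $\Gamma_a\le\Gamma$, and *simple* if all $w_{ai}\le1$. The design of [1] is $\Gamma$-bounded.

### 2.1 Thresholding Algorithm

Three of our four upper bounds use the following decoder. The fourth uses an algebraic decoder, described in Section 3.3.

> **Algorithm 1.** The input consists of a partition of the agents into layers $V_0,\dots,V_{L-1}$, score functions $s_{l,a}$, and a threshold. For $l=0,\dots,L-1$:
>
> 1. Each query $a$ counts the number $\hat A_a$ of its agents in earlier layers that were declared positive.
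> 2. Each agent $i\in V_l$ computes $\Psi_i=\sum_{a\ni i}s_{l,a}(\hat A_a,Y_a)$. It is declared positive if $\Psi_i$ exceeds the threshold.

Only the Z-channel needs more than one layer.

### 2.2 Formal Results

As in [1], an estimate $\tau\subseteq[n]$ achieves *$\varepsilon$-recovery* if $|\sigma\triangle\tau|\le2\varepsilon|\sigma|$.

**Definition 2.1 (Sharp threshold).** A class of designs has *sharp threshold* $m^\star$ if the following hold for every fixed $\eta\in(0,1)$.

1. A design in the class with at most $(1+\eta)m^\star$ queries can be sampled in polynomial time, and a polynomial-time decoder achieves $\varepsilon$-recovery on it w.h.p.
2. On every design in the class with at most $(1-\eta)m^\star$ queries, every decoder achieves $\varepsilon$-recovery with probability $o(1)$.

The first theorem concerns the model of [1]. The variance of one read given $\sigma$, averaged over $\sigma$, and the signal-to-noise ratio of a full pool are
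$$v=pr(1-r)+(1-p)q(1-q),\qquad \rho=\frac{p\Gamma}{\sqrt{1+v\Gamma}}.$$
Define the continuous, strictly increasing function $\varphi(x)=\lfloor x\rfloor+\sqrt{x-\lfloor x\rfloor}$.

**Theorem 2.2.** *Let $\Gamma=n^{\gamma+o(1)}$ with $0<\gamma\le1$.*

*(a) Suppose $q>0$, $k=n^{\theta+o(1)}$ and $\gamma<2(1-\theta)$. Put $D=(1-\theta)/(1-\theta-\gamma/2)$. Then $\Gamma$-bounded designs have sharp threshold*
$$m^\star=(1-2\varepsilon)\,\varphi(D)\,\frac nd\sqrt{\frac{2q(1-q)\ln(1/\rho)}{\Gamma}}.$$

*(b) For any channel, if $\rho\ge n^{\Omega(1)}$, then $\Gamma$-bounded designs have sharp threshold*
$$m^\star=(1-2\varepsilon)\,\frac{k\ln(1/p)}{\ln\rho}.$$

The second theorem forbids repeated reads and allows pools of any size. Let $P_g=\mathrm{Be}(r)+\mathrm{Bin}(g-1,q)$ and $Q_g=\mathrm{Bin}(g,q)$. With $H$ denoting entropy and $\mathrm{KL}$ relative entropy, put
$$C_S=\sup_{g\in\mathbb N}\ g\,\mathrm{KL}(P_g\|Q_g),\qquad I_\lambda=H(\mathrm{Po}(\lambda))-H(\mathrm{Po}((1-r)\lambda)),\qquad C_Z=\sup_{\lambda>0}I_\lambda .$$

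**Theorem 2.3.** *Simple designs have sharp threshold*

*(a) $m^\star=(1-2\varepsilon)\,n\ln(1/p)/C_S$ if $q>0$;*

*(b) $m^\star=(1-2\varepsilon)\,k\ln(1/p)/C_Z$ if $q=0$ and $r<1$.*

We record bounds on the two constants. For $q>0$,
$$\frac{P_g(y)}{Q_g(y)}=1+\frac{d\,(y-gq)}{gq(1-q)}\le\frac rq,\qquad \chi^2(P_g\|Q_g)=\frac{d^2}{gq(1-q)}.\tag{1}$$
Hence $C_S$ is finite. Letting $g\to\infty$, the central limit theorem and Fatou's lemma give the first inequality in (2) below. The expansion $H(\mathrm{Po}(\lambda))=\frac12\ln(2\pi e\lambda)-\frac1{12\lambda}+O(\lambda^{-2})$ from [15] shows that $C_Z$ is finite and gives the second:
$$C_S\ge\frac{d^2}{2q(1-q)},\qquad C_Z>\frac12\ln\frac1{1-r}.\tag{2}$$

## 3 Formal Analysis

We first give one general tool for upper bounds and one for lower bounds. The remaining subsections prove the four thresholds. Throughout, $m_0=m^\star/(1-2\varepsilon)$, and $\zeta,\xi>0$ are arbitrarily small constants.

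### 3.1 Two Reductions

**Lemma 3.1.** *For part 1 of Definition 2.1, it suffices to make $o(k)$ mistakes w.h.p. using $(1+\eta)m_0$ queries, for every fixed $\eta>0$.*

*Proof.* Run such a scheme on the first $\lceil(1-2\varepsilon+\xi)n\rceil$ agents and declare the others negative. This multiplies $m_0$ by $1-2\varepsilon+\xi+o(1)$. W.h.p. the number of mistakes is $(2\varepsilon-\xi+o(1))k<2\varepsilon|\sigma|$. ∎

For lower bounds we may fix the randomness of the design and the decoder. W.h.p. $|\sigma|=(1+o(1))k$, and then a successful estimate satisfies $|\tau|\le3k$ and
$$|\sigma\cap\tau|\ge(1-2\varepsilon-o(1))k.\tag{3}$$
We may therefore assume that $|\tau|\le 3k$ always, and show that (3) fails w.h.p. Let $P(y\mid\sigma)$ be the law of the results given $\sigma$.

**Lemma 3.2.** *Let $Q(\cdot\mid A)$, for $A\subseteq[n]$, be arbitrary probability distributions. The expected number of sets $T\subseteq\sigma\cap\tau$ with $|T|=j$ and $P(Y\mid\sigma)\le e^uQ(Y\mid\sigma\setminus T)$ is at most*
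$$\binom{\lfloor3k\rfloor}{j}\Big(\frac p{1-p}\Big)^je^u .$$
*In particular, if a single distribution $Q$ satisfies $\ln\frac{P(Y\mid\sigma)}{Q(Y)}\le(c+o(1))k\beta$ w.h.p. for a constant $c$, then $|\sigma\cap\tau|\le(c+o(1))k$ w.h.p.*

*Proof.* For disjoint $A,T$ with $|T|=j$ we have $\mathbb P(\sigma=A\cup T)=(p/(1-p))^j\,\mathbb P(\sigma=A)$. So the expectation is at most
$$\Big(\frac p{1-p}\Big)^je^u\sum_A\mathbb P(\sigma=A)\sum_yQ(y\mid A)\binom{|\tau(y)|}j .$$
This proves the first claim. For the second, take $j=\lceil(c+\xi)k\rceil$, bound the binomial coefficient by $8^k$, and use $\beta\to\infty$. ∎

We need two more facts. First, a sum of independent Bernoulli variables with variance $V$ has point probabilities $O((1+V)^{-1/2})$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-V(1-\cos t)}$. Second, let $G_a$ be the distribution on $\{0,\dots,\Gamma_a\}$ proportional to $1/(1+|y-q\Gamma_a|)$. For $\Gamma_a\le\Gamma$,
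$$1/G_a(y)\le O(\ln n)\,(1+|y-q\Gamma_a|).\tag{4}$$
Empty queries are ignored throughout.

### 3.2 Bounded Pools with a Weak Signal

We prove Theorem 2.2(a). Here $\rho=\Theta(p\sqrt\Gamma)=n^{-\Omega(1)}$. Put
$$\ell=\ln(1/\rho),\qquad U=d\sqrt{\frac{\Gamma}{2q(1-q)\ell}}.$$
Then $\beta=(D+o(1))\ell$, $m_0=\varphi(D)n/U$ and $pU=\Theta(\rho/\sqrt\ell)$.

The idea is that an agent occupying a fraction $x/U$ of a pool gains about $\min(x^2,1)\,\ell$ nats of evidence. It needs $D\ell$ nats in total, and the cheapest way to collect them has $\sum x=\varphi(D)$.

**Upper bound.** Let $\Delta=\lfloor D\rfloor+1$, $x_1=\dots=x_{\Delta-1}=1$ and $x_\Delta=\min\{1,\sqrt{D-\lfloor D\rfloor}+\zeta\}$. Then $\sum_jx_j^2>D$ and $\sum_jx_j\le\varphi(D)+\zeta$.

In each of $\Delta$ independent rounds, partition the agents uniformly at random into pools. In round $j$ a pool has $b_j=\lfloor U/((1+\zeta)x_j)\rfloor$ agents, except that one pool may be smaller. It reads each of its agents $w_j=\lfloor\Gamma/b_j\rfloor$ times. This design is $\Gamma$-bounded and has $(1+O(\zeta))m_0$ queries.

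Call a pool $a$ of round $j$ *lit* if
$$Y_a-q\Gamma_a>t_j:=x_j\sqrt{2q(1-q)\Gamma\ell}.$$
The score of an agent is its number of lit pools. We declare it positive if all $\Delta$ of them are lit.

Condition on $\sigma$ with $|\sigma|\le2k$. In a pool with a positive agent, $Y_a-q\Gamma_a$ has mean at least $dw_j=(1+\zeta+o(1))t_j$ and variance at most $\Gamma$. By Chebyshev's inequality, a positive agent is therefore missed with probability $O(1/\ell)$.

The round-$j$ pool of a negative agent contains a positive agent with probability $O(pb_j)=O(e^{-\ell})$. If it contains none, Bernstein's inequality shows that it is lit with probability at most $e^{-(1-o(1))x_j^2\ell}$. The rounds are independent and $x_j\le 1$. Thus a negative agent is accepted with probability at most $\exp(-(1-o(1))\ell\sum_jx_j^2)=o(p)$. The expected number of mistakes is $o(k)$, and Lemma 3.1 applies.

**Lower bound.** Fix a $\Gamma$-bounded design with $m\le(1-\eta)m^\star$, and put $x_{ai}=Uw_{ai}/\Gamma_a$. Sample independent variables $J_{ai}\sim\mathrm{Bin}(w_{ai},r)$ in advance. We use $J_{ai}$ as the contribution of $i$ to $Y_a$ if $i$ is positive. Given $J$, and given $\sigma=A$, the result $Y_a$ has law
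$$P_a(\cdot\mid A)=\sum_{i\in A}J_{ai}+\mathrm{Bin}\Big(\Gamma_a-\sum_{i\in A}w_{ai},\,q\Big).$$
Define $Q_a(\cdot\mid A)=(1-\rho)P_a(\cdot\mid A)+\rho\, G_a$.

**Lemma 3.3.** *There are random variables $R_a\ge0$ with $\mathbb ER_a=O(\rho)$ such that, simultaneously for all $T\subseteq\sigma$,*
$$\ln\frac{P_a(Y_a\mid\sigma)}{Q_a(Y_a\mid\sigma\setminus T)}\le(1+o(1))\,\ell\sum_{i\in T}\min(x_{ai}^2,1)+R_a.\tag{5}$$
*The error terms are uniform in $a$ and $T$.*

*Proof.* Put $N=\Gamma_a-X_a$, $Z=Y_a-\sum_{i\in\sigma}J_{ai}$ and $F=Z-qN$. Given $\sigma$ and $J$, we have $Z\sim\mathrm{Bin}(N,q)$, so $|F|$ has conditional mean at most $\sqrt{\Gamma_a}$. Each of the following cases produces a remainder that does not depend on $T$. We let $R_a$ be their sum.

*Case 1: $X_a>\Gamma_a/\ln n$.* This has probability at most $p\ln n$. By (4), the left side of (5) is at most $O(\ln n)$. The remainder thus has mean $O(p\ln^2n)=O(\rho)$.

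In the other two cases we assume $X_a\le\Gamma_a/\ln n$, so $N=(1-o(1))\Gamma_a$.

*Case 2: $x_{ai}>1$ for some $i\in T$.* We have $P_a(Y_a\mid\sigma)=O(\Gamma_a^{-1/2})$ and $|Y_a-q\Gamma_a|\le X_a+|F|$. By $Q_a\ge\rho G_a$ and (4), the left side of (5) is at most
$$\ell+O(\ln\ln n)+\frac{X_a+|F|}{\sqrt{\Gamma_a}}\,\mathbf 1\{X_a>\Gamma_a/U\}.$$
The indicator equals one in this case. The last term has mean at most $p\sqrt\Gamma+pU=O(\rho)$.

*Case 3: $x_{ai}\le1$ for all $i\in T$.* Put $w=\sum_{i\in T}w_{ai}$ and $j=\sum_{i\in T}J_{ai}$. Then
$$\frac{P_a(Y_a\mid\sigma)}{P_a(Y_a\mid\sigma\setminus T)}=\frac{\mathrm{Bin}(N,q)(Z)}{\mathrm{Bin}(N+w,q)(Z+j)}=\frac{\prod_{t=1}^{j}\big(1+\frac{t+F}{qN}\big)\prod_{t=1}^{w-j}\big(1+\frac{t-F}{(1-q)N}\big)}{\prod_{t=1}^{w}\big(1+\frac tN\big)}.$$
Use $\ln(1+z)\le z$ in the numerator and $\ln(1+z)\ge z-z^2/2$ in the denominator. Since $\frac{j^2}q+\frac{(w-j)^2}{1-q}-w^2=\frac{(j-qw)^2}{q(1-q)}$, the logarithm of the ratio is at most
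$$\frac{(j-qw)^2}{2q(1-q)N}+O\Big(\frac{w^3}{N^2}+\frac{X_a(1+|F|)}{N}\Big).$$
Let $K_a=\sum_{i\ne i'\in\sigma}w_{ai}w_{ai'}$ and $K'_a=\sum_{i\in\sigma}(J_{ai}-rw_{ai})^2$. Then $w^2\le\sum_{i\in T}w_{ai}^2+K_a$, and
$$(j-qw)^2\le\sum_{i\in T}(J_{ai}-qw_{ai})^2+K_a\le\Big(1+\frac1{\ln n}\Big)d^2\sum_{i\in T}w_{ai}^2+(1+\ln n)K'_a+K_a .$$
Moreover $w/N=o(1)$ and $d^2w_{ai}^2/(2q(1-q)\Gamma_a)\le\ell x_{ai}^2$. Using $Q_a\ge(1-\rho)P_a$, we obtain (5) with remainder
$$O\Big(\rho+\frac{K_a+K'_a\ln n+X_a(1+|F|)}{\Gamma_a}\Big).$$
Its mean is $O(\rho+p^2\Gamma+p\ln n+p\sqrt\Gamma)=O(\rho)$. ∎

Call agent $i$ *poor* if $\sum_ax_{ai}\le c:=(1-\eta/2)\varphi(D)$, and *rich* otherwise. Since $\sum_{a,i}x_{ai}\le mU$, there are at most $(1-\eta/2)(1-2\varepsilon)n$ rich agents. To refute (3), it remains to show that w.h.p. $\sigma\cap\tau$ contains only $o(k)$ poor agents.

On the polytope $\{z\in[0,1]^m:\sum z_a\le c\}$, the convex function $\sum z_a^2$ is maximized at a vertex. A vertex has at most one fractional coordinate. So every poor agent satisfies
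$$\sum_a\min(x_{ai}^2,1)\le\lfloor c\rfloor+(c-\lfloor c\rfloor)^2=\varphi^{-1}(c)=:D'<D.$$
Also $\mathbb E\sum_aR_a=O(m\rho)=O(k\sqrt\ell)$, so $\sum_aR_a=o(k\ell)$ w.h.p.

Let $j=\lceil\xi k\rceil$ and $u=j\ell(D+D')/2$, and let $P,Q$ be the products of the $P_a,Q_a$. Summing (5) over $a$ shows that w.h.p. every set $T$ of $j$ poor positive agents has $P(Y\mid\sigma)\le e^uQ(Y\mid\sigma\setminus T)$. Apply Lemma 3.2 conditionally on $J$. The probability that $\tau$ contains such a set is at most
$$o(1)+8^k\exp\big(-j\ell(D-D'-o(1))/2\big)=o(1).$$
This proves Theorem 2.2(a). ∎

### 3.3 Bounded Pools with a Strong Signal

We prove Theorem 2.2(b), where $\ln\rho=\Theta(\ln n)$.

**Upper bound.** We give the agents integer labels whose sum identifies the positive agents, and we measure this sum digit by digit.

*Labels.* Put $t=\lceil\beta\rceil$, $s=\lceil t+t^{2/3}\rceil$ and $b=\lceil t/p\rceil$. Choose a prime $\pi\in(b,2b]$, and note that $s<\pi$. Split the agents into blocks of size $b$, the last possibly smaller. The agent at position $x\in\{1,\dots,b\}$ of a block receives the code
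$$c(x)=\sum_{j=1}^s(x^j\bmod\pi)\,(s\pi)^{j-1}.$$
Suppose a block has at most $s$ positive agents. Their codes add without carries in base $s\pi$, so the sum gives the first $s$ power sums of their positions modulo $\pi$. Newton's identities then give a polynomial of degree $s$ over $\mathbb F_\pi$ whose nonzero roots are exactly these positions.

Every sum of codes within a block is less than $M=b(s\pi)^s$, and $\ln M=(1+o(1))t\beta$. Combine the blocks into groups of $g=\lceil\ln^2n\rceil$. The agent at position $x$ in the $l$-th block of a group gets the label $c(x)M^{l-1}$. The sum of the positive labels in a group then determines the code sum of each of its blocks.

*Queries.* Put
$$h=\big\lceil\sqrt{1+v\Gamma}\,\ln^2n\big\rceil,\qquad B=\lfloor\Gamma/(gbh)\rfloor=\rho^{1+o(1)}.$$
Write the labels in base $B$, using $N=\lceil g\ln M/\ln B\rceil$ digits. Here $N\to\infty$ and $N=O(\ln^3n)$. For each group and each digit position we use one query. An agent of the group whose digit is $z$ is read $hz$ times.

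Each pool has size at most $gbhB\le\Gamma$. Since $k\ge\rho\,n^{-o(1)}$, the number of groups tends to infinity. The number of queries is therefore
$$(1+o(1))\frac{n}{gb}\cdot\frac{g\ln M}{\ln B}=(1+o(1))\frac{k\beta}{\ln\rho}.$$

*Decoding.* The noise $Y_a-q\Gamma_a-dX_a$ has second moment $v\Gamma_a$. So rounding $(Y_a-q\Gamma_a)/(dh)$ yields the digit sum $X_a/h$, except with probability $O(\ln^{-4}n)$. All $N$ digit sums of a given group are thus correct with probability $1-o(1)$, and they determine its label sum.

By Chebyshev's inequality, a block has more than $s$ positive agents with probability $o(1)$. Hence each block is decoded correctly with probability $1-o(1)$. The decoder outputs at most $s$ agents per block, so Cauchy–Schwarz bounds the expected number of mistakes per block by $o(t)$. The total is $o(k)$, and Lemma 3.1 applies.

**Lower bound.** Let $V_a=X_ar(1-r)+(\Gamma_a-X_a)q(1-q)$. By (4) and the bound on point probabilities,
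$$\iota_a:=\ln\frac{P(Y_a\mid\sigma)}{G_a(Y_a)}\le O(\ln\ln n)+\ln\frac{1+|Y_a-q\Gamma_a|}{\sqrt{1+V_a}}.$$
By the inequalities of Markov and Chebyshev, with probability $1-o(1)$ uniformly in $a$,
$$X_a\le\min\{p\Gamma_a\ln n,\ \Gamma_a/2\}\quad\text{and}\quad|Y_a-q\Gamma_a-dX_a|\le\sqrt{V_a}\,\ln n.$$
On this event $X_a/\sqrt{1+V_a}=O(\rho\ln n)$. For $q>0$ this holds because $V_a=\Omega(\Gamma_a)$. For $q=0$ it holds because $x/\sqrt{1+r(1-r)x}$ is increasing. So on this event $\iota_a\le\ln\rho+O(\ln\ln n)$.

Since $\iota_a\le O(\ln n)$ always, we get $\mathbb E(\iota_a-\ln\rho)_+=o(\ln\rho)$. By Markov's inequality, $\sum_a\iota_a\le(1+o(1))m\ln\rho$ w.h.p. If $m\le(1-\eta)m^\star$, Lemma 3.2 with $Q=\prod_aG_a$ refutes (3). This proves Theorem 2.2(b). ∎

### 3.4 Simple Designs with False Positives

We prove Theorem 2.3(a).

**Upper bound.** Fix $g$ with $g\,\mathrm{KL}(P_g\|Q_g)\ge C_S/(1+\zeta)$. Discard fewer than $g$ agents, so that $g$ divides their number. The pools are the parts of
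$$\Delta=\lceil(1+2\zeta)\beta/\mathrm{KL}(P_g\|Q_g)\rceil$$
independent uniform partitions into sets of size $g$. This design is doubly regular and has $(1+O(\zeta))m_0$ queries. Run Algorithm 1 with one layer, score function $\ln(P_g(y)/Q_g(y))$ and threshold $(1+\zeta)\beta$.

Condition on $\sigma$ with $|\sigma|\le2k$. The $\Delta$ results seen by an agent are independent. Each of its pools contains another positive agent with probability $O(p)$, and $p\Delta=o(1)$. So a positive agent is accepted with probability $1-o(1)$, by the law of large numbers.

For a negative agent, (1) gives $\mathbb Ee^{\Psi_i}\le(1+O(p))^\Delta=1+o(1)$. By Markov's inequality it is accepted with probability $O(p^{1+\zeta})$. Lemma 3.1 applies.

**Lower bound.** Define the *load* of agent $i$ as $c_i=\sum_{a\ni i}1/\Gamma_a$, so that $\sum_ic_i\le m$. Call $i$ *poor* if $c_i\le(1-\eta/2)\beta/C_S$. If $m\le(1-\eta)m^\star$, at most $(1-\eta/2)(1-2\varepsilon)n$ agents are not poor.

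**Lemma 3.4.** *Uniformly over poor agents $i$, conditionally on $i\in\sigma$, w.h.p.*
$$\ln\frac{P(Y\mid\sigma)}{P(Y\mid\sigma\setminus\{i\})}\le(1-\eta/4)\beta.\tag{6}$$

*Proof.* Given $\sigma$, the left side is a sum of independent terms, one for each $a\ni i$. Let $g_a$ be one plus the number of negative agents in $a$. The two laws of $Y_a$ arise from $P_{g_a}$ and $Q_{g_a}$ by adding $\mathrm{Bin}(\Gamma_a-g_a,r)$. By data processing, the term of $a$ has mean at most $C_S/g_a$. Since $z\ln^2z\le(z-1)^2$, its second moment is at most the $\chi^2$-divergence of the two laws. This is $O(1/g_a)$ by data processing and (1).

Now $g_a\sim1+\mathrm{Bin}(\Gamma_a-1,1-p)$. Hence $1/g_a\ge1/\Gamma_a$ and $\mathbb E[1/g_a]\le1/((1-p)\Gamma_a)$. Since $pc_i=o(1)$, Markov's inequality gives $\sum_{a\ni i}1/g_a\le c_i+1$ w.h.p. In that case the left side of (6) has mean at most $(1-\eta/2)\beta+C_S$ and variance $O(\beta)$. Chebyshev's inequality finishes the proof. ∎

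By Lemma 3.4, w.h.p. only $o(k)$ poor positive agents violate (6). By Lemma 3.2 with $j=1$ and $Q=P$, the expected number of agents in $\sigma\cap\tau$ that satisfy (6) is $O(kp^{\eta/4})=o(k)$. So w.h.p. $\sigma\cap\tau$ contains $o(k)$ poor agents, and (3) fails. This proves Theorem 2.3(a). ∎

### 3.5 Simple Designs on the Z-Channel

We prove Theorem 2.3(b). If $X\sim\mathrm{Po}(\lambda)$ and $Y\sim\mathrm{Bin}(X,r)$, then $X-Y\sim\mathrm{Po}((1-r)\lambda)$ is independent of $Y$. Thus $I_\lambda$ is the mutual information of $X$ and $Y$. We first split it into pieces that successive layers can use.

For $0\le t<\lambda$, let $\nu_t(\cdot\mid x)$ be the law $\mathrm{Bin}(x,r)+\mathrm{Po}(r(\lambda-t))$. With $A_t\sim\mathrm{Po}(t)$, put
$$f(t)=\mathbb E\,\mathrm{KL}\big(\nu_t(\cdot\mid A_t+1)\,\big\|\,\nu_t(\cdot\mid A_t)\big).$$

**Lemma 3.5.** *The function $f$ is positive and continuous on $[0,\lambda)$, and $\int_0^\lambda f(t)\,dt=I_\lambda$.*

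*Proof.* The two laws have different means, so $f>0$. We have $\nu_t(y\mid x)\ge(1-r)^x\,\mathrm{Po}(r(\lambda-t))(y)$. Hence $|\ln\nu_t(y\mid x)|=O(1+x+y^2)$, locally uniformly in $t$. Together with the Poisson tails, this gives continuity and justifies termwise differentiation below.

Let $h(t)=\mathbb EH(\nu_t(\cdot\mid A_t))$. Then $h(0)=H(Y)$, and $h(t)\to H(Y\mid X)$ as $t\to\lambda$. We use the identities $\frac{d}{dt}\mathbb E\phi(A_t)=\mathbb E[\phi(A_t+1)-\phi(A_t)]$ and $\partial_t\nu_t(y\mid x)=\nu_t(y\mid x)-\nu_t(y\mid x+1)$. They give
$$h'(t)=\mathbb E\Big[H(\nu_t(\cdot\mid A_t+1))+\sum_y\nu_t(y\mid A_t+1)\ln\nu_t(y\mid A_t)\Big]=-f(t).$$
Integrating proves the lemma. ∎

**Upper bound.** Fix $\lambda$ with $I_\lambda\ge C_Z/(1+\zeta)$. Put $t_l=l\lambda/L$ and $f_l=f(t_l)$ for $0\le l<L$. By Lemma 3.5 we can fix $L$ such that
$$\bar I:=\frac\lambda L\sum_lf_l\ge \frac{I_\lambda}{1+\zeta}.$$
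Define the score functions
$$s_l(x,y)=\min\Big\{K,\ \ln\frac{\nu_{t_l}(y\mid x+1)}{\nu_{t_l}(y\mid x)}\Big\}\in[\ln(1-r),K].$$
Let $A\sim\mathrm{Po}(t_l)$, $Y\sim\nu_{t_l}(\cdot\mid A)$ and $Y^+\sim\nu_{t_l}(\cdot\mid A+1)$. For a large constant $K$ and all $l$,
$$\mathbb Ee^{s_l(A,Y)}\le1,\qquad\mathbb Es_l(A,Y^+)\ge f_l/(1+\zeta).\tag{7}$$

Split the agents into layers $V_l$ whose sizes are proportional to $f_l$, up to rounding. Use $m=\lceil(1+\zeta)^3(1+3\zeta)k\beta/C_Z\rceil$ queries. Each agent of $V_l$ joins each query independently with probability $\alpha_l=\bar I/(kf_l)$. Run Algorithm 1 with threshold $(1+\zeta)\beta$.

Condition on a ground truth with $|\sigma\cap V_l|=(1+o(1))p|V_l|$ for all $l$, which holds w.h.p. The queries are then i.i.d. The numbers of positive agents that a query takes from the layers converge to independent $\mathrm{Po}(\lambda/L)$ variables.

Fix $l$, and let $A_a$ be the true number of positive agents of query $a$ in the layers before $V_l$. Then $(A_a,Y_a)$ converges in law to $(A,Y)$. Conditionally on $a$ containing a given positive agent of $V_l$, it converges to $(A,Y^+)$. The following statements hold w.h.p.

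1. We have $\sum_ae^{s_l(A_a,Y_a)}\le(1+o(1))m$ and $\sum_aX_a^2=O(m)$. This follows from (7) and Chebyshev's inequality.

2. All but $o(k)$ positive agents $i\in V_l$ have *ideal score* $\sum_{a\ni i}s_l(A_a,Y_a)\ge(1+2\zeta)\beta$. Indeed, this score is a sum of $m$ i.i.d. terms. By (7) its mean is at least $(1+3\zeta-o(1))\beta$, and its variance is $O(m\alpha_l)=O(\beta)$.

3. For a given sequence $\delta=o(1)$ with $\delta k$ a positive integer, every set of $\delta k$ agents meets at most $\sqrt\delta\,m$ queries. Indeed, the total degree $W$ of such a set satisfies $\mathbb Ee^W\le e^{O(\delta m)}$. There are at most $(e/(\delta p))^{\delta k}=e^{o(\sqrt\delta m)}$ such sets, so a union bound applies.

Suppose inductively that w.h.p. the earlier layers contain $o(k)$ mistakes. By statement 3, $\hat A_a=A_a$ outside a set $\mathcal B$ of $o(m)$ queries. By statement 1 and Cauchy–Schwarz, $\sum_{a\in\mathcal B}X_a=o(m)$. So the absolute differences between actual and ideal scores of positive agents sum to $o(m)=o(k\beta)$. By statement 2, only $o(k)$ positive agents of $V_l$ are missed.

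Since the scores are bounded, we also have $\sum_ae^{s_l(\hat A_a,Y_a)}\le(1+o(1))m$ w.h.p. Condition on values of $Y$ and $\hat A$ with this property. As $q=0$, the edges of a negative agent $i\in V_l$ are independent of $(Y,\hat A)$. Therefore
$$\mathbb E[e^{\Psi_i}\mid Y,\hat A]\le\exp\Big(\alpha_l\sum_a\big(e^{s_l(\hat A_a,Y_a)}-1\big)\Big)\le e^{o(\beta)}.$$
So $i$ is accepted with probability at most $p^{1+\zeta-o(1)}$, and w.h.p. $V_l$ contains $o(k)$ mistakes. There are only $L$ layers, so Lemma 3.1 applies.

**Lower bound.** Each query carries at most $C_Z$ nats on average. To show failure w.h.p. we need concentration, although the pools may overlap arbitrarily. Adding empty queries, assume $m=\lfloor(1-\eta)m^\star\rfloor$. Put $\Lambda=(k/\ln n)^{1/10}$, which tends to infinity.

*Step 1: Bounding the loads.* As long as some agent has current load $c_i>\Lambda m(1+\ln n)/n$, delete all its edges. This decreases $\sum_a(1+\frac12+\dots+\frac1{\Gamma_a})$ by exactly $c_i$. The sum is initially at most $m(1+\ln n)$. So at most $n/\Lambda$ agents are affected, and w.h.p. $o(k)$ of them are positive.

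A decoder for the pruned design can draw fresh bits and reads for these agents, add the reads to the results, and run the original decoder. This preserves the distribution of the number of unaffected positive agents found. It therefore suffices to refute (3) for the pruned design, in which
$$\max_ic_i/p=O(m/\Lambda^9).\tag{8}$$

*Step 2: Poisson reference laws.* For $\mu>0$ we have
$$\kappa(x,\mu):=\mathrm{KL}\big(\mathrm{Bin}(x,r)\|\mathrm{Po}(r\mu)\big)=\psi(x)+r\Big[x\ln\frac x\mu-x+\mu\Big],\tag{9}$$
where $\psi(x)=\mathrm{KL}(\mathrm{Bin}(x,r)\|\mathrm{Po}(rx))$. The likelihood ratio in $\psi$ is
$$\frac{\mathrm{Bin}(x,r)(y)}{\mathrm{Po}(rx)(y)}=\frac{\mathrm{Po}((1-r)x)(x-y)}{\mathrm{Po}(x)(x)}.$$
By Stirling's formula it is bounded uniformly in $x$ and $y$. Under $\mathrm{Bin}(x,r)$ it is below $e^{-t}$ with probability at most $e^{-t}$. So its logarithm has uniformly bounded second moment.

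For $y=rx+O(\sqrt x)$, Stirling's formula shows that this logarithm equals $\frac12\ln\frac1{1-r}-\frac{(y-rx)^2}{2(1-r)x}+o(1)$. Hence $\psi$ is bounded, and by the central limit theorem
$$\lim_{x\to\infty}\psi(x)=\tfrac12\ln\tfrac1{1-r}-\tfrac r2.\tag{10}$$
Next, $\ln(\mathrm{Po}(rx)(y)/\mathrm{Po}(r\mu)(y))=y\ln(x/\mu)-r(x-\mu)$, and $x\ln^2(x/\mu)\le(x-\mu)^2/\mu$. So for $Y\sim\mathrm{Bin}(x,r)$,
$$\mathrm{Var}\Big(\ln\frac{\mathrm{Bin}(x,r)(Y)}{\mathrm{Po}(r\mu)(Y)}\Big)=O\Big(1+\frac{(x-\mu)^2}\mu\Big).\tag{11}$$
Put $\lambda_a=p\Gamma_a$. Call query $a$ *sparse* if $\lambda_a\le\Lambda$, and *dense* otherwise. Let $m'$ be the number of dense queries.

*Step 3: Sparse queries.* For these we take $\mu_a=\lambda_a$. With $W_x\sim\mathrm{Bin}(x,1-r)$, direct calculation gives
$$\kappa(x+1,\mu)-\kappa(x,\mu)=\ln(x+1)-(1-r)\,\mathbb E\ln(1+W_x)+(1-r)\ln(1-r)-r\ln\mu.\tag{12}$$
The second difference is $\ln(1+\frac1{x+1})-(1-r)^2\,\mathbb E\ln(1+\frac1{1+W_x})$. It is non-negative, because Jensen's inequality gives
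$$\mathbb E\ln\Big(1+\frac1{1+W_x}\Big)\le\ln\Big(1+\frac1{(1-r)(x+1)}\Big)\le\frac1{1-r}\ln\Big(1+\frac1{x+1}\Big).$$
So $\kappa$ is convex in $x$. A binomial variable is dominated in convex order by the Poisson variable with the same mean. Thus $\mathbb E\kappa(X_a,\lambda_a)\le I_{\lambda_a}\le C_Z$.

The increment (12) has absolute value at most $x+1+|\ln\mu|$. Switching the bit of an agent $i\in a$ therefore changes $\kappa(X_a,\lambda_a)$ by $O(\Lambda^2/\lambda_a)$ in $L^2$. It changes the sum over sparse queries by $O(\Lambda^2c_i/p)$ in $L^2$. By the Efron–Stein inequality and (8), that sum has variance $O(\Lambda^4\sum_ic_i^2/p)=o(m^2)$. Hence w.h.p.
$$\sum_{a\text{ sparse}}\kappa(X_a,\mu_a)\le(m-m')C_Z+o(m).\tag{13}$$

*Step 4: Dense queries.* Their counts can be strongly correlated, so we let the reference law guess the few directions of large variance.

For dense $a$ put $Z_a=(X_a-\lambda_a)/\sqrt{\lambda_a}$. Then $Z=B\bar\sigma$, where $B_{ai}=\mathbf 1\{i\in a\}/\sqrt{\Gamma_a}$ and $\bar\sigma_i=(\mathbf 1\{i\in\sigma\}-p)/\sqrt p$. The matrix $BB^{\mathsf T}$ has trace $m'$. So its eigenvectors with eigenvalue above $m/\Lambda$ span a space $E$ of dimension at most $\Lambda$.

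Let $\Pi$ be the orthogonal projection onto $E^\perp$, and put $M=B^{\mathsf T}\Pi B$. Then
$$\operatorname{tr}M\le m',\qquad\|M\|_F^2\le m^2/\Lambda,\qquad0\le M_{ii}\le c_i.$$
The $\bar\sigma_i$ are independent and centered, with $\mathbb E\bar\sigma_i^2\le1$ and $\mathbb E\bar\sigma_i^4\le1/p$. So $\|\Pi Z\|^2=\bar\sigma^{\mathsf T}M\bar\sigma$ has mean at most $m'$. By (8), its variance is at most $2\|M\|_F^2+\sum_iM_{ii}^2/p=o(m^2)$. Also $\|Z\|^2\le\Lambda m$ w.h.p., by Markov's inequality.

Let $\mathcal N$ be a $1$-net of the ball of radius $\sqrt{\Lambda m}$ in $E$, with $|\mathcal N|\le(3\sqrt{\Lambda m})^\Lambda=e^{o(k)}$. Let $z=z(\sigma)$ be a point of $\mathcal N$ nearest to $Z$. Then w.h.p.
$$\|Z-z\|^2\le m'+o(m).\tag{14}$$
Put $\delta=\Lambda^{-1/4}$. Let $\mu_a=\mu_a(z)$ be the point of $[(1-\delta)\lambda_a,(1+\delta)\lambda_a]$ nearest to $\lambda_a+\sqrt{\lambda_a}z_a$.

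If $X_a$ lies in this interval, the bracket in (9) is at most
$$\frac{(X_a-\mu_a)^2}{2\min(X_a,\mu_a)}\le\frac{(Z_a-z_a)^2}{2(1-\delta)}.$$
Otherwise the bracket is at most $(X_a-\mu_a)^2/\mu_a\le8Z_a^2$. The latter terms sum to $o(m)$ w.h.p., since
$$\mathbb E\big[Z_a^2\,\mathbf 1\{Z_a^2>\delta^2\lambda_a\}\big]\le\frac{\mathbb EZ_a^4}{\delta^2\Lambda}=o(1).$$
Finally, $\psi(X_a)$ tends in $L^1$ to the limit in (10), uniformly over dense queries. With (14) and (2), we get w.h.p.
$$\sum_{a\text{ dense}}\kappa(X_a,\mu_a)\le\frac{m'}2\ln\frac1{1-r}+o(m)\le m'C_Z+o(m).\tag{15}$$

*Step 5: Conclusion.* Let $Q$ be the uniform mixture over $z\in\mathcal N$ of the laws $\prod_a\mathrm{Po}(r\mu_a(z))$. It does not depend on $\sigma$. Keeping only the component $z(\sigma)$ gives
$$\ln\frac{P(Y\mid\sigma)}{Q(Y)}\le\ln|\mathcal N|+\sum_a\ln\frac{\mathrm{Bin}(X_a,r)(Y_a)}{\mathrm{Po}(r\mu_a)(Y_a)}.$$
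Given $\sigma$, the summands are independent. By (13) and (15), w.h.p. their total conditional mean is at most $mC_Z+o(m)$.

W.h.p. we also have $\sum_a(X_a-\mu_a)^2/\mu_a=O(\Lambda m)$. This follows from Markov's inequality for sparse queries and from Step 4 for dense ones. By (11), the conditional variance is then $O(\Lambda m)=o(m^2)$.

Hence $\ln(P(Y\mid\sigma)/Q(Y))\le(1+o(1))mC_Z$ w.h.p., and Lemma 3.2 refutes (3). This proves Theorem 2.3(b). ∎

## 4 Discussion and Conclusion

Theorem 2.2 keeps the noise model, recovery criterion and pool size of [1]. It reduces the number of queries by a factor $\Theta(\sqrt{\Gamma\ln n})$ in case (a). In case (b) the factor is $\Theta(p^{-1}\ln n)$ if $q>0$, and $\Theta(\ln n)$ if $q=0$. The simulations in [1] found randomly occurring multi-edges to be harmful. Comparing Theorems 2.2 and 2.3 shows that deliberately placed multi-edges give an unbounded gain over every simple design.

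Theorem 2.3 shows that the bound of [1] can also be improved without multi-edges, on every noisy channel. By (2), apart from the factor $1-2\varepsilon$, the gain is at least $1/(1-q)$ if $q>0$. On the Z-channel it exceeds $\frac1r\ln\frac1{1-r}$, which is greater than one and unbounded as $r\to1$.

The theorem of [1] assumes $n^{c}\sqrt{n/(mp)}\le\Gamma\le n^{1-c}$ for some $c>0$. If $q=0$ and $m=O(m_{\rm HKR})$, this places us in Theorem 2.2(b). Two cases allowed in [1] lie outside Theorem 2.2. In both, our constructions improve the order of the bound, but we do not obtain the optimal constant.

- If $q>0$ and $\gamma=2(1-\theta)$, Theorem 2.2(a) with slightly smaller pools gives $kn^{o(1)}$ queries.
- If $p$ is bounded away from zero, use Section 3.3 with blocks of one agent, code $c(1)=1$ and $M=2$. Then $B\ge\Gamma^{1/2-o(1)}$. The same rounding argument gives $o(n)$ mistakes from $O(n/\ln n)$ queries, compared with $\Theta(n)$ in [1].

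*Summary.* We determined sharp thresholds for approximate recovery from noisy pooled data, with and without repeated reads, and attained them in polynomial time. The results are asymptotic, and we have not tested the designs on small instances. Besides the constants in the two cases above, we leave open the thresholds for exact recovery and for adaptive queries in this noise model.
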